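\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bsy}{{\boldsymbol{y}}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\frakJ}{\mathfrak{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{A Short Consistency Proof for One-shot Surrogate Learning Under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorem of Guth, Schillings and Weissmann for one-shot surrogate learning in PDE-constrained optimization under uncertainty. The hypotheses of that theorem force the problem to be linear-quadratic, and the error can then be read off from a single linear equation. No convergence theorem for penalty methods and no intermediate optimization problem is needed. For $N$ samples and penalty parameter $\lambda$, the argument uses fewer assumptions and improves the mean squared error bound from $O(\lambda^{-2}+\lambda^2N^{-1})$ to $O(\lambda^{-2}+N^{-1})$. An example shows that the new bound has the correct order.
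\end{abstract}
\noindent{\footnotesize{\bf Keywords.} Surrogate Learning, Optimization under Uncertainty, Quadratic Penalty Method, Empirical Risk Minimization}

\section{Introduction}

Optimal control of a partial differential equation (PDE) with random coefficients is expensive, because every control and every sample calls for a new PDE solve. The one-shot method of Guth, Schillings and Weissmann \cite{GSW} avoids these solves. It represents the state by a parametrized surrogate, penalizes the PDE residual with a weight $\lambda$, and minimizes an average over $N$ samples jointly in the control and the surrogate parameters.

The method is justified by the consistency theorem \cite[Theorem~5.6]{GSW}. It states that the resulting minimizer $x_N^\lambda$ and the solution $x^\ast$ of the constrained problem satisfy
\begin{equation}\label{eq:GSW}
\E\big[\|x_N^\lambda-x^\ast\|^2\big]\le C\Big(\frac1{\lambda^2}+\frac{\lambda^2}{N}\Big),
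\end{equation}
so that $\lambda=N^{1/4}$ gives a mean squared error of order $N^{-1/2}$. The purpose of this paper is to prove this theorem by elementary means.

\subsection{Literature Overview}

The proof in \cite{GSW} passes through the penalized problem with exact expectations. The distance from its solution to $x^\ast$ is bounded by quoting Polyak's theorem on the nonlinear penalty method \cite{Polyak}. The distance to $x_N^\lambda$ is bounded by a strong convexity estimate for sample average approximations, see also \cite{Milz}, followed by a covariance estimate that produces the factor $\lambda^2$. We know of no other proof of \eqref{eq:GSW}. Consistency of penalized sample average approximations under general conic constraints is studied in \cite{GM}. For finitely many convex constraints, Mishchenko and Richt\'arik \cite[Theorems~2 and~3]{MR} bound the squared penalty error by $O(\lambda^{-1})$, and they show that the contribution of the penalty to the gradient noise at the penalized solution stays bounded as $\lambda\to\infty$.

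We compare $x_N^\lambda$ with a shifted point $x^\ast+w/\lambda$. This device is classical. It is the first-order expansion of the penalty trajectory \cite{FM}, and it is used to derive rates for Tikhonov regularization under a source condition \cite{EHN,Neubauer}. Our observation is that it applies directly to the empirical problem, where the same vector $w$ also centers the noise.\footnote{We recall, but have not confirmed, that an early version of \cite{GSW} stated a sampling bound independent of $\lambda$ for a strongly convex penalty. The penalty considered here is never strongly convex, since it vanishes on an affine subspace of positive dimension.}

\subsection{Outline of the paper}

The contributions are the following:
\begin{itemize}
\item We show that the convexity assumption of \cite{GSW} holds only for surrogates that are affine in their parameters. Hence nonlinear penalty theory can be dispensed with, at no loss of generality.
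\item We derive the consistency theorem from one identity, equation \eqref{eq:key}. Apart from basic Hilbert space facts, the only result quoted is the Fredholm alternative.
\item We remove the factor $\lambda^2$ from the sampling error, which improves the rate from $N^{-1/2}$ to $N^{-1}$.
\end{itemize}
Section~\ref{sec:setting} fixes the setting and the assumptions. Section~\ref{sec:surrogates} reduces the problem to a linear-quadratic one. The theorem is proved in Section~\ref{sec:consistency}, and Section~\ref{sec:conclusions} concludes. The results of \cite{GSW} on dimension truncation and stochastic gradient descent are separate from the consistency theorem and are not treated here.

\section{PDE-constrained Risk Minimization}\label{sec:setting}

We work in the setting of \cite[Sections~2, 3 and~5.2]{GSW}. The random parameter $\bsy$ has law $\mu$ on a compact Hausdorff space $U$. Let $V$ be a real Banach space, and let $W'\neq\{0\}$, $\calZ$ and $\frakJ$ be real Hilbert spaces. The operators $A(\bsy)\in\mathcal L(V,W')$ are boundedly invertible and continuous in $\bsy$, hence uniformly bounded. The control operator $\calB\in\mathcal L(\calZ,W')$ is boundedly invertible. Further, $\calQ\in\mathcal L(V,\frakJ)$, $u_0\in\frakJ$ and $\alpha>0$.

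A surrogate is a map $u:\R^d\times U\to V$ that is strongly measurable in $\bsy$. For $x=(z,\theta)$ in the Hilbert space $\calX:=\calZ\times\R^d$ we set
\begin{align*}
f(x,\bsy)&:=\frac12\|\calQ u(\theta,\bsy)-u_0\|_\frakJ^2+\frac\alpha2\|z\|_\calZ^2,\\
h(x,\bsy)&:=A(\bsy)u(\theta,\bsy)-\calB z,\qquad g(x,\bsy):=\|h(x,\bsy)\|_{W'}^2 .
\end{align*}
Two problems are to be compared.
\begin{enumerate}
\item The constrained risk minimization (cRM) problem is
\[
\min_{x\in\calX}\ \E[f(x,\bsy)]\quad\text{subject to}\quad\E[g(x,\bsy)]=0 .
\]
\item For $\lambda>0$ and independent samples $\bsy^1,\dots,\bsy^N$ from $\mu$, the penalized empirical risk minimization (pERM) problem is
\[
\min_{x\in\calX}\ \frac1N\sum_{i=1}^N\Big(f(x,\bsy^i)+\frac\lambda2\,g(x,\bsy^i)\Big).
\]
\end{enumerate}
We denote their solutions by $x^\ast$ and $x_N^\lambda$. In \cite{GSW} they are called $(z_\infty^\ast,\theta_\infty^\ast)$ and $(z_N^k,\theta_N^k)$, with $\lambda=\lambda_k$.

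\begin{assumption}\label{assump}\leavevmode
\begin{itemize}
\item[(A1)] The cRM problem has a unique solution $x^\ast$.
\item[(A2)] There is $m>0$ such that, for every $\bsy\in U$, we have $\nabla_x^2f(\cdot,\bsy)\ge m\cdot\id$ and $g(\cdot,\bsy)$ is convex.
\item[(A3)] As a map $\calX\to L^2_\mu(U,W')$, the residual $h$ is differentiable at $x^\ast$ and non-degenerate: there is $c>0$ with $\|h'(x^\ast)^\ast p\|\ge c\|p\|$ for all $p\in L^2_\mu(U,W')$.
\end{itemize}
\end{assumption}

All three conditions are hypotheses of \cite[Theorem~5.6]{GSW}, which takes (A1) and (A3) from Theorem~5.4 and (A2) from Lemma~2 of that paper. Its remaining hypotheses are Lipschitz continuous second derivatives, a positive definite Hessian of the Lagrangian, and a gradient covariance of finite trace. We do not assume these.

\section{Structure of the surrogates}\label{sec:surrogates}

We first determine what Assumption~\ref{assump} says about the surrogate.

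\begin{lemma}\label{lem:structure}\leavevmode
\begin{itemize}
\item[(i)] If (A2) holds, then $u(\theta,\bsy)=u(0,\bsy)+S(\bsy)\theta$ with linear maps $S(\bsy):\R^d\to V$.
\item[(ii)] If (A3) holds, then
\begin{equation}\label{eq:moment}
\E\big[\|u(\theta,\bsy)\|_V^4\big]<\infty\quad\text{for every }\theta\in\R^d .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) The zero set of the nonnegative convex function $g(\cdot,\bsy)$ is convex. This set is the graph of $\theta\mapsto\calB^{-1}A(\bsy)u(\theta,\bsy)$. A map with convex graph preserves convex combinations and is therefore affine. Now apply $A(\bsy)^{-1}\calB$.

(ii) Fix $0\ne q\in W'$. For $\varphi\in L^2_\mu(U)$, the $\calZ$-component of $h'(x^\ast)^\ast(\varphi q)$ is $-\E[\varphi]\,\calB^\ast q$. By (A3), the linear map $\varphi\mapsto h'(x^\ast)^\ast(\varphi q)$ thus injects $L^2_\mu(U)$ into $\R\calB^\ast q\times\R^d$. Hence $U$ contains at most $d+1$ disjoint sets of positive measure. Applied to the sets $\{n\le\|u(\theta,\cdot)\|_V<n+1\}$, $n\in\N_0$, this shows that $u(\theta,\cdot)$ is essentially bounded.
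\end{proof}

From now on we use only (A1), (A2) and \eqref{eq:moment}. By Lemma~\ref{lem:structure}(i), $f(\cdot,\bsy)$ is quadratic, and $h(\cdot,\bsy)$ is affine with linear part $T(\bsy)(z,\theta)=A(\bsy)S(\bsy)\theta-\calB z$. Feasibility of $x^\ast$ means that $h(x^\ast,\bsy)=0$ almost surely. Thus, for almost every $\bsy$ and all $v\in\calX$,
\begin{equation}\label{eq:quadratic}
\begin{split}
f(x^\ast+v,\bsy)&=f(x^\ast,\bsy)+\langle b(\bsy),v\rangle+\tfrac12\langle H(\bsy)v,v\rangle,\\
g(x^\ast+v,\bsy)&=\langle M(\bsy)v,v\rangle,
\end{split}
\end{equation}
where
\[
b:=\nabla_xf(x^\ast,\cdot),\qquad H:=\nabla_x^2f(x^\ast,\cdot)\ge m\cdot\id,\qquad M:=T^\ast T\ge0 .
\]
The norms of $b$, $H$ and $M$ are at most a constant times $(1+\|u(0,\bsy)\|+\|S(\bsy)\|)^2$. Since $S(\bsy)$ has the columns $u(e_j,\bsy)-u(0,\bsy)$, $j=1,\dots,d$, all three are square integrable by \eqref{eq:moment}.

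\section{Consistency analysis}\label{sec:consistency}

\subsection{Optimality condition for cRM}

The next lemma provides the direction $w$ of the shift. It says that the cRM problem has a Lagrange multiplier of the form $T(\bsy)w$.

\begin{lemma}\label{lem:shift}
Suppose that (A1), (A2) and \eqref{eq:moment} hold. Then there is $w\in\calX$ such that $\xi(\bsy):=b(\bsy)+M(\bsy)w$ has mean zero.
\end{lemma}

\begin{proof}
Let $\bar M:=\E[M]$. If $\bar Mv=0$, then the whole line $x^\ast+\R v$ is feasible by \eqref{eq:quadratic}, and optimality of $x^\ast$ gives $\langle\E[b],v\rangle=0$. Hence $\E[b]\in(\ker\bar M)^\perp$.

As a block operator on $\calZ\times\R^d$, $\bar M$ has upper left block $\calB^\ast\calB$. It therefore differs from the invertible operator $\diag(\calB^\ast\calB,\id)$ by an operator of finite rank. A compact perturbation of an invertible operator has closed range, by the Fredholm alternative \cite[Theorem~6.6]{Brezis}. As $\bar M$ is self-adjoint, $\ran\bar M=(\ker\bar M)^\perp$, and we can solve $\bar Mw=-\E[b]$.
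\end{proof}

\subsection{Convergence of pERM to cRM}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{assump} holds, or more generally that (A1), (A2) and \eqref{eq:moment} hold. Then there are constants $C_1,C_2$ such that, for all $\lambda>0$ and $N\in\N$,
\begin{equation}\label{eq:main}
\E\big[\|x_N^\lambda-x^\ast\|^2\big]\le\frac{C_1}{\lambda^2}+\frac{C_2}{N}.
\end{equation}
In particular, \eqref{eq:GSW} holds with $C=C_1+C_2$. The mean squared error is at most $C/\sqrt N$ for $\lambda=N^{1/4}$, and at most $C/N$ for every $\lambda\ge\sqrt N$.
\end{theorem}

\begin{proof}
Take $w$ and $\xi$ from Lemma~\ref{lem:shift}, and write $b_N,H_N,M_N,\xi_N$ for the averages of $b,H,M,\xi$ over $\bsy^1,\dots,\bsy^N$. By \eqref{eq:quadratic}, the pERM objective is almost surely a quadratic function with Hessian $H_N+\lambda M_N\ge m\cdot\id$. Its unique minimizer is given by
\[
(H_N+\lambda M_N)(x_N^\lambda-x^\ast)=-b_N .
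\]
Subtracting $(H_N+\lambda M_N)w/\lambda$ from both sides yields
\begin{equation}\label{eq:key}
(H_N+\lambda M_N)\Big(x_N^\lambda-x^\ast-\frac w\lambda\Big)=-\xi_N-\frac{H_Nw}{\lambda}.
\end{equation}
The operator on the left has an inverse of norm at most $1/m$, and $m\|w\|\le\|H_Nw\|$. Therefore
\[
m\,\|x_N^\lambda-x^\ast\|\le\|\xi_N\|+\frac2\lambda\|H_Nw\| .
\]
The vectors $\xi(\bsy^i)$ are independent and centered, so $\E[\|\xi_N\|^2]=\E[\|\xi\|^2]/N$. By convexity of the squared norm, $\E[\|H_Nw\|^2]\le\E[\|Hw\|^2]$. Squaring and taking expectations gives \eqref{eq:main} with
\[
C_1=\frac{8}{m^2}\,\E\big[\|Hw\|^2\big],\qquad C_2=\frac{2}{m^2}\,\E\big[\|\xi\|^2\big].
\]
The bound \eqref{eq:GSW} follows because $1/N\le(\lambda^{-2}+\lambda^2)/N\le\lambda^{-2}+\lambda^2/N$. The two rates follow by inserting $\lambda$ into \eqref{eq:main}.
\end{proof}

The proof is now complete. The remarks and the example below concern its scope.

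\begin{remark}
The proof of Lemma~\ref{lem:structure}(ii) shows that (A3) can hold only if $\mu$ consists of at most $d+1$ atoms. (The verification of (A3) for linear surrogates at the end of \cite[Section~5.5]{GSW} uses $\E[\|\calB^\ast p\|^2]$, whereas the adjoint gives $\|\calB^\ast\E[p]\|^2$.) It is therefore useful that Theorem~\ref{thm:main} needs only \eqref{eq:moment}. This condition holds for every $\mu$ if the surrogate is continuous in $\bsy$, as finite polynomial expansions are.
\end{remark}

\begin{remark}
The proof is unchanged if a term $\frac\gamma2\|\theta\|^2$ with $\gamma>0$ is added to $f$. Then (A2) holds for every affine surrogate, with $m=\min\{\alpha,\gamma\}$.
\end{remark}

\subsection{Example}

Neither term in \eqref{eq:main} can be improved under (A1), (A2) and \eqref{eq:moment}. Let $V=W'=\calZ=\frakJ=\R$ and $d=1$, and let $y$ be uniformly distributed on $[1,2]$. Take $A(y)=1/y$, $u(\theta,y)=y\theta$ and $\calB=\calQ=\alpha=u_0=1$. Then
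\[
f=\tfrac12(y\theta-1)^2+\tfrac12z^2,\qquad g=(\theta-z)^2,\qquad z^\ast=\theta^\ast=\tfrac9{20}.
\]
Let $s_1\in[1,2]$ and $s_2\in[1,4]$ be the sample means of $y$ and $y^2$. The pERM solution $(z,\theta)$ satisfies $z=\lambda(\theta-z)$ and $s_2\theta+z=s_1$. For $\lambda\ge1$, the Cauchy--Schwarz inequality gives
\begin{align*}
\sqrt2\,\|x_N^\lambda-x^\ast\|&\ge\theta-z=\frac{s_1}{s_2(1+\lambda)+\lambda}\ge\frac1{9\lambda},\\
\sqrt{17}\,\|x_N^\lambda-x^\ast\|&\ge|s_2(\theta^\ast-\theta)+z^\ast-z|=|s_2\theta^\ast+z^\ast-s_1| .
\end{align*}
The last expression has second moment $\Var(\theta^\ast y^2-y)/N>0$. Hence the mean squared error is at least a positive constant times $\lambda^{-2}+N^{-1}$.

\section{Conclusions}\label{sec:conclusions}

Under the hypotheses of the consistency theorem in \cite{GSW}, the pERM solution is determined by a linear equation. After a shift by $w/\lambda$, the right-hand side of this equation is a centered sample mean that does not depend on $\lambda$, plus a term of order $1/\lambda$. This proves the theorem and shows that, as far as the statistical error is concerned, the growth of the penalty parameter need not be limited by the sample size. Lemma~\ref{lem:structure} also shows that a consistency theory for nonlinear surrogates, such as neural networks, will have to do without convexity of the squared residual.

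\end{document}
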